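# Sensor Subset Selection for Tracking an Arbitrary Bounded Process with a Finite Total Learning Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tracks a sequence of vectors in the unit ball of $\mathbb R^N$. Each sensor reports one coordinate exactly, and only a few sensors may be active in a slot. The sequence is arbitrary, but does not depend on the center's random choices. The center has no model, and it never sees the full vector or its own error.

We give a policy that activates at most $O(k/\varepsilon)$ sensors in every slot and runs in polynomial time in real arithmetic. Its expected total squared error is at most $1+\varepsilon$ times that of the best $k$-dimensional subspace in hindsight, plus $O(N\ln(eN/k))$. The additive term does not grow with the horizon, and for fixed $\varepsilon$ it is optimal up to the logarithm. With $ck$ sensors, $c>1$, the multiplicative factor can be brought arbitrarily close to $c/(c-1)$ for large $k$, and no policy can do better.

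The guarantee extends to drifting subspaces. Under a mean sensor budget that is larger by a logarithmic factor, a causal version competes with every linear filter of a given order, period and input rate, including Kalman filters for unknown dynamics.

## I. Introduction

A sensor network saves energy by activating a few sensors and inferring what the others would have reported. The right choice of sensors depends on the correlations in the field. These are seldom known, they may change, and they can only be learned through the sensors that are active.

Chattopadhyay and Mitra [1] study this problem for an i.i.d. process from a known parametric family. Their GPL algorithm combines Gibbs sampling with stochastic approximation. Its convergence guarantee is asymptotic, it keeps an error estimate for each of the $2^N$ subsets, and it periodically activates every sensor. They observe numerically that a variant without these full readings can work equally well.

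This raises a basic question. If the sensor budget may never be exceeded, and nothing is known about the process, how much error must be spent on learning? We answer it, up to a logarithm, for exact coordinate readings, which is the observation model of [1, Section V-A]. Relative to a near-optimal multiple of the low-rank benchmark, the total cost over an infinite horizon is finite and nearly linear in $N$.

Earlier work falls into three groups.

*Known models.* For a known covariance and a linear estimator, sensor selection is column subset selection [2]. Guruswami and Sinop [3] find $r$ columns whose error is within a factor $(r+1)/(r+1-k)$ of the best rank-$k$ error. For a known subspace and an arbitrary vector, the problem is active regression. There, $k$ readings give a factor $k+1$ [4], and $O(k/\varepsilon)$ readings give a factor $1+\varepsilon$ [5].

*Learning a subspace.* Online PCA handles arbitrary sequences, with bounds that scale with the benchmark error, but it observes every vector in full [6], [7]. Gonen et al. [8] learn a subspace from a few chosen coordinates of $T$ i.i.d. samples, with excess error of order $T^{-1/2}$ per sample. Bandit PCA [9] observes a projection onto a chosen direction and has regret of order $\sqrt T$, up to logarithms. Neither reconstructs the vectors from their readings. The general reduction of [10], from approximation algorithms to bandit algorithms, needs to observe the loss and has regret of order $T^{2/3}$.

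*Tracking with missing entries.* The analyses of GROUSE, PETRELS and NORST [11]–[13] use assumptions such as incoherence, random data, good initialization or slow change. The adaptive completion method of [14] assumes incoherence and reads some vectors in full.

To our knowledge, no earlier result reconstructs arbitrary sequences under a hard sensor budget with an additive cost independent of the horizon. Our contributions are as follows.

1. In Section III, we turn any selection method for known covariances into one that works for each individual vector, with an arbitrarily small loss in the constant.
2. In Section IV, we prove the main result. A few extra sensors, as few as two, give an estimate of $x_tx_t^\top$ whose variance and harmful bias are controlled by the current errors. Learning therefore costs almost nothing when tracking is accurate.
3. In Section V, we treat processes with memory under a mean budget, and compete with linear filters.
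4. In Section VI, we prove lower bounds on the multiplicative factor and on the additive term.

Section II describes the model and Section VII concludes. The proofs are collected in the appendices.

## II. System Model

There are $N$ sensors. The process is a sequence $x_1,x_2,\ldots\in\mathbb R^N$ with $\|x_t\|\le1$. It may be deterministic, or random and independent of the policy's coins.

Before slot $t$, the fusion center chooses a set of sensors, using its past readings and its own randomness. Each chosen sensor $i$ reports $x_{t,i}$. The center then declares an estimate $\hat x_t$. It receives no other feedback.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The coordinate vectors are $e_1,\ldots,e_N$. For $M\succeq0$, $\operatorname{tail}_k(M)$ is the sum of all but the $k$ largest eigenvalues. Ky Fan's principle gives

$$\operatorname{tail}_k(M)\le \operatorname{tr}(M(I-K))\quad\text{if }0\preceq K\preceq I,\ \operatorname{tr}K=k. \tag{1}$$

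### A. Problem framework

Fix an integer $1\le k<N$. We compare

$$\mathcal E_T=\mathbb E\sum_{t=1}^T\|x_t-\hat x_t\|^2\qquad\text{with}\qquad \mathrm{OPT}_k=\min_{P}\sum_{t=1}^T\|x_t-Px_t\|^2,$$

where $P$ ranges over orthogonal projectors of rank $k$. Results are stated for deterministic sequences. For random ones, condition on the sequence.

A *design* is a pair $(S,B)$, where $S$ is a set of sensors and $B$ is a square matrix whose columns outside $S$ vanish. Thus $Bx$ is a linear estimate that uses only the readings in $S$.

Since $B$ has rank at most $|S|$, using one design in every slot gives total error at least $\mathrm{OPT}_{|S|}$. The map $j\mapsto\mathrm{OPT}_j$ is convex and nonincreasing. Hence drawing designs from any fixed distribution with $\mathbb E|S|\le k$ gives expected error at least $\mathrm{OPT}_k$. So our benchmark is at least as demanding as every stationary randomized policy with linear estimates and mean budget $k$, even one chosen in hindsight.

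We also compare with sequences of rank-$k$ projectors $P_1,\ldots,P_T$. Their *drift* is $V=\sum_{t<T}\|P_{t+1}-P_t\|_*$.

## III. Tracking with a Known Model

### A. Known covariance

For $k\le r\le N$, put

$$\rho=\frac{r+1}{r+1-k}.$$

We use the following result, stated for Gram matrices.

**Fact (Guruswami and Sinop [3]).** *Given $M\succ0$, a deterministic polynomial-time algorithm finds a set $S$ of size $r$ such that*

$$\operatorname{tr}\big(M-M_{:,S}M_{S,S}^{-1}M_{S,:}\big)\le\rho\operatorname{tail}_k(M).$$

The left side equals $\operatorname{tr}((I-B)M(I-B)^\top)$ for the design $Bx=M_{:,S}M_{S,S}^{-1}x_S$.

### B. From covariances to individual vectors

An arbitrary sequence has no covariance to design for. The next theorem removes the need for one. It is a matrix form of the randomized metarounding of Carr and Vempala [15], implemented with matrix multiplicative weights [16].

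**Theorem 1.** *Let $W\succ0$ be an $n\times n$ matrix and let $\theta\in(0,1]$. Suppose that a routine, given any $M\succ0$, returns a possibly random design with*

$$\mathbb E\operatorname{tr}\big((I-B)M(I-B)^\top\big)\le\operatorname{tr}(MW),\qquad \mathbb E|S|\le s.$$

*Then, after an expected $O(\theta^{-4}n\ln(2n))$ calls, one can select one of the returned designs so that $\mathbb E|S|\le2s$ and*

$$\mathbb E\|x-Bx\|^2\le(1+\theta)\,x^\top Wx\quad\text{for every }x\in\mathbb R^n.$$

*If the routine is deterministic, the bound on the number of calls always holds.*

*Proof.* See Appendix A. ∎

Now let $0\prec K\prec I$ and $\operatorname{tr}K=k$. We view $K$ as a softened rank-$k$ projector. By (1), the Fact supplies a routine for $W=\rho(I-K)$. Theorem 1 then gives a random design with exactly $r$ sensors such that

$$\mathbb E\|x-Bx\|^2\le(1+\theta)\rho\;x^\top(I-K)x\quad\text{for every }x. \tag{2}$$

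It remains to learn a good $K$.

## IV. Tracking with No Model

The Probe and Learn (PL) algorithm maintains a matrix $K_t$ with $0\prec K_t\prec I$ and $\operatorname{tr}K_t=k$. In each slot it uses $r$ sensors for estimation and at most $2m$ further sensors, called *probes*, for learning. We describe its steps first and then summarize them.

### A. Parameters and step size

Let $1\le m\le N$ be an integer, $\gamma\in(0,1/4]$ and $\delta\in[0,1)$. Define

$$\Lambda=\frac{N}{\gamma m}\Big(1+\frac{k}{\gamma m}\Big),\qquad \eta=\frac1{40\Lambda}. \tag{3}$$

The step size $\eta$ is constant. The parameter $\delta$ is needed only for drifting subspaces.

### B. Sensor selection

We drop the index $t$. Draw a design $(S,B)$ satisfying (2). Independently, draw two batches of probes, $i_1,\ldots,i_m$ and $i'_1,\ldots,i'_m$, all i.i.d. with probabilities

$$p_i=\frac1{2N}+\frac{K_{ii}}{2k}.$$

Activate $S$ and the probes. The estimate $\hat x$ is the projection of $Bx$ onto the unit ball. It does not use the probes.

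### C. Estimating the outer product

Let $w=x-\hat x$. A probe of sensor $i$ reveals $w_i$. Call coordinate $i$ *large* if

$$\gamma^2w_i^2>2kp_i .$$

Let $\Pi$ be the diagonal projector onto the large coordinates, and put $\bar w=(I-\Pi)w$. From the first batch, form

$$\zeta_a=\frac{\bar w_{i_a}}{m\,p_{i_a}}\,e_{i_a},\qquad a=1,\ldots,m.$$

Let $\tau$ be the first $a$ with $\|\zeta_1+\cdots+\zeta_a\|\ge\sqrt\Lambda$, or $\tau=m$ if there is none. Put

$$\xi=\zeta_1+\cdots+\zeta_\tau,\qquad u=\hat x+\xi.$$

Construct $u'$ in the same way from the second batch.

Let $\pi_i=1-(1-p_i)^m$. Let $\Delta$ be diagonal, with $\Delta_{ii}=1/(\gamma\pi_i)$ if $i$ is large and occurs in the first batch, and $\Delta_{ii}=0$ otherwise. Our substitute for $xx^\top$ is

$$G=\tfrac12\big(uu'^\top+u'u^\top\big)+\Delta. \tag{4}$$

All of this can be computed from the readings.

The reason for treating large coordinates separately is as follows. Plain importance weighting can produce matrices of norm $(N/m)^2$, which would lead to a learning cost quadratic in $N$. We omit the large coordinates from $u$ and $u'$ and give them the bonus $\Delta$ instead. This bonus compensates for their omitted correlations with all other coordinates at once.

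Products of independently sampled coordinates are used in [17]. Centering an estimate at a prediction is used in [18], and optimistic bonuses in [19]. What we need from the construction (4) is that the following three properties hold together. For symmetric $Y$, write

$$Q_K(Y)=\operatorname{tr}\big(KY(I-K)Y\big)=\|K^{1/2}Y(I-K)^{1/2}\|_F^2 .$$

**Lemma 1.** *Fix $K$ as above, and fix $x$ and $\hat x$ in the unit ball. With expectations taken over the probes:*

*(a) $\|G\|\le19\Lambda$ always.*

*(b) For every $0\preceq P\preceq I$,*

$$x^\top(P-K)x\le\mathbb E\operatorname{tr}((P-K)G)+40\gamma\|w\|^2 .$$

*(c) $\mathbb E\,Q_K(G)\le400\gamma\Lambda\big(x^\top(I-K)x+\|w\|^2\big)$.*

*Proof.* See Appendix B. ∎

### D. Model update

Put $H_t=\ln K_t-\ln(I-K_t)$ and diagonalize $H_t+\eta G_t=\sum_j h_jv_jv_j^\top$. Let $[\cdot]$ denote clipping to the interval $[\delta k/N,\ 1-\delta+\delta k/N]$. Set

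$$K_{t+1}=\sum_j\Big[\frac1{1+\exp(\mu-h_j)}\Big]v_jv_j^\top, \tag{5}$$

where $\mu$ is chosen so that $\operatorname{tr}K_{t+1}=k$. Such a $\mu$ exists by continuity.

This is a mirror descent step, in the spirit of [6], with clipping as in [20]. The logistic rule is the one used by the Gibbs sampler in [1]. Here it acts on eigendirections rather than on sensors, and $\mu$ is the Lagrange multiplier of the budget.

### E. The PL algorithm

> **PL algorithm.** The inputs are $k,r,m,\delta$ and $\varepsilon\in(0,1]$. Set $\theta=\varepsilon/4$, $\gamma=\varepsilon/(300\rho)$ and $K_1=(k/N)I$. In slot $t$:
>
> 1. Draw a design satisfying (2) for $K_t$, and draw the $2m$ probes.
> 2. Activate these sensors and declare $\hat x_t$.
> 3. Compute $G_t$ by (4).
> 4. Compute $K_{t+1}$ by (5).

### F. Complexity of PL

At most $r+2m$ sensors are active in any slot. Only the matrix $K_t$ is carried between slots. The work per slot is polynomial in $N$ and $1/\varepsilon$. We count operations in real arithmetic, treating eigendecomposition, scalar functions and the scalar equation for $\mu$ as exact primitives.

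### G. Performance of PL

The learning step can be analyzed for any estimator. Put

$$\mathcal L_T=\mathbb E\sum_{t\le T}x_t^\top(I-K_t)x_t .$$

**Lemma 2.** *Let $K_1=(k/N)I$ and let $K_t$ evolve by (3)–(5). Suppose that $\|\hat x_t\|\le1$ and that, given the past, $\hat x_t$ is independent of the probes of slot $t$. Then, for all rank-$k$ projectors $P_1,\ldots,P_T$ with drift $V$,*

$$\mathcal L_T\le\sum_{t\le T}\|x_t-P_tx_t\|^2+\delta T+10\gamma\mathcal L_T+50\gamma\mathcal E_T+40\Lambda\Big(k\ln\frac{eN}k+V\ln\frac N\delta\Big).$$

*If $V=0$, the term containing $V$ is absent and $\delta=0$ is allowed.*

*Proof.* See Appendix C. ∎

By (2), $\mathcal E_T$ is at most a constant multiple of $\mathcal L_T$. Both terms containing $\gamma$ can therefore be moved to the left side. This gives the main result.

**Theorem 2.** *Let $1\le k<N$, $k\le r\le N$, $1\le m\le N$ and $\varepsilon\in(0,1]$. PL activates at most $r+2m$ sensors per slot and has the following guarantees on every sequence in the unit ball.*

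*(a) With $\delta=0$, for every $T$,*

$$\mathcal E_T\le(1+\varepsilon)\,\frac{r+1}{r+1-k}\,\mathrm{OPT}_k+80\rho\Lambda\,k\ln\frac{eN}k .$$

*(b) For a given $T\ge2$, with $\delta=1/T$, and for all rank-$k$ projectors $P_1,\ldots,P_T$ with drift $V$,*

$$\mathcal E_T\le(1+\varepsilon)\rho\sum_{t\le T}\|x_t-P_tx_t\|^2+2\rho+80\rho\Lambda\Big(k\ln\frac{eN}k+V\ln(NT)\Big).$$

*Proof.* See Appendix D. ∎

Taking $m=1$, two extra sensors recover the known-covariance factor of [3], up to $1+\varepsilon$. The additive term is then $O(\rho^3\varepsilon^{-2}Nk^2\ln(eN/k))$. More probes make it nearly linear in $N$.

**Corollary 1.** *For $\varepsilon\in(0,1]$, a policy with at most $O(k/\varepsilon)$ active sensors per slot achieves, on every sequence in the unit ball and for every $T$,*

$$\mathcal E_T\le(1+\varepsilon)\,\mathrm{OPT}_k+O\big(N\ln(eN/k)\big).$$

*Against projectors with drift $V$, and for a given $T\ge2$, the additive term is $O(N(1+V/k)\ln(NT))$. The implied constants are absolute.*

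*Proof.* See Appendix D. ∎

We make three observations.

- **Exactly low-rank processes.** If the sequence lies in an unknown $k$-dimensional subspace, then $O(k)$ sensors give expected total error $O(N\ln(eN/k))$ over all time. No incoherence, spectral gap or initialization is needed.

- **The problem of [1].** Let the process be i.i.d. $\mathcal N(0,M)$, with $M$ unknown and $\operatorname{tr}M\le\sigma^2$ for a known $\sigma$. MMSE estimators are then linear. So, with exact coordinate readings, the optimum of problem (P1) in [1] at mean budget $k$ is at least $\operatorname{tail}_k(M)$. For a given $T$, rescaled PL with $O(k/\varepsilon)$ sensors has time-average error at most
$$(1+\varepsilon)\operatorname{tail}_k(M)+O\big(\sigma^2N\ln(eN/k)\ln(2T)/T\big).$$
The truncation argument is in Appendix D.

- **Noisy readings.** If the readings are $x_t+n_t$ and lie in the unit ball, the theorem applies to that sequence. By the triangle inequality, passing between the two sequences changes the square root of the total error, and of the benchmark, by at most $(\sum_t\|n_t\|^2)^{1/2}$.

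## V. Tracking a Process with Unknown Dynamics

A filter with memory can be accurate even when the individual vectors are far from every low-dimensional subspace. We now compete with such filters.

Fix integers $L\ge1$ and $1\le d<NL$. Consider all sequences $y_t\in\mathbb R^N$ of the form

$$s_t=A_ts_{t-1}+F_t\,a_t,\qquad y_t=C_ts_t,\qquad s_t\in\mathbb R^h,\quad a_t\in\mathbb R^{k_t}, \tag{6}$$

where the matrices have period $L$ and $h+k_1+\cdots+k_L\le d$. The matrices, the initial state and the inputs $a_t$ are otherwise arbitrary. Let $\mathrm{OPT}_{L,d}$ be the infimum of $\sum_{t\le T}\|x_t-y_t\|^2$ over this class.

Taking the inputs to be sensor readings, the class includes steady-state Kalman filters under periodic sensor schedules. All time-invariant filters with $h$ states and $k$ readings per slot are covered by $L=\lceil h/k\rceil$ and $d=h+kL\le2kL$.

Stack $L$ consecutive vectors into one vector in $\mathbb R^{NL}$. For a fixed system (6), all stacked outputs lie in one subspace of dimension at most $d$. So PL can be run on blocks, provided that its estimates are causal.

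Order the coordinates of a block by time, and call a design *causal* if $B$ is lower triangular. The next lemma replaces the Fact. It uses residual-based sampling [21], the log-determinant bound of online row sampling [22], and a sequential form of the identity between error and sample size in [23].

**Lemma 3.** *Let $\theta,\vartheta\in(0,1]$ and $q=\frac2\theta\ln\frac2{\theta\vartheta}$. Given $M\succ0$ of order greater than $d$, one can draw in polynomial time a causal design with $\mathbb E|S|\le2qd$ and*

$$\mathbb E\operatorname{tr}\big((I-B)M(I-B)^\top\big)\le(1+\theta)\big(\operatorname{tail}_d(M)+\vartheta\operatorname{tr}M\big).$$

*Proof.* See Appendix E. ∎

**Theorem 3.** *Let $\varepsilon,\vartheta\in(0,1]$. There is a causal policy whose expected number of active sensors per slot, averaged over each block of $L$ slots, is*

$$O\Big(\frac d{L\varepsilon}\ln\frac2{\varepsilon\vartheta}\Big),$$

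*and which satisfies, for every sequence in the unit ball and every $T$,*

$$\mathcal E_T\le(1+\varepsilon)\big(\mathrm{OPT}_{L,d}+\vartheta T\big)+O\big(NL^2\ln(eNL/d)\big).$$

*Its expected work per block is polynomial in $N$, $L$ and $1/\varepsilon$.*

*Proof.* See Appendix E. ∎

With $\vartheta=1/T$, a mean budget of $O(\varepsilon^{-1}k\ln(2T/\varepsilon))$ sensors suffices to compete with every time-invariant filter that has $h$ states and reads $k$ sensors. No system is identified, and no stability or observability is assumed.

## VI. Lower Bounds

The following bounds hold for all policies, including those with nonlinear estimators, unlimited computation and knowledge of $T$.

**Theorem 4.**

*(a) Fix $c>1$ and $0\le\alpha<c/(c-1)$. For all sufficiently large $k$, there is an $N$ such that no policy with at most $ck$ active sensors per slot satisfies $\mathcal E_T\le\alpha\,\mathrm{OPT}_k+o(T)$ uniformly over sequences in the unit ball.*

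*(b) Let $1\le s\le N/2$, $k<N$ and $J\ge k$ be integers. For every policy with at most $s$ active sensors per slot, there are a finite sequence of unit vectors and rank-$k$ projectors $P_t$ such that*

$$P_tx_t=x_t\ \text{ for all }t,\qquad V\le2(J-k),\qquad \mathcal E_T\ge\frac{JN}{8s}.$$

*In particular, $J=k$ gives $\mathrm{OPT}_k=0$ and $\mathcal E_T\ge kN/(8s)$.*

*Proof.* See Appendix F. ∎

To compare with Theorem 2, fix a budget $s=\lfloor ck\rfloor\le N/2$ and a small $\varepsilon$. Run PL with $m=\lceil\varepsilon k\rceil$ and $r=s-2m$. Its factor tends to $c/(c-1)$ as $k\to\infty$ and then $\varepsilon\to0$. Its additive term is $O_{c,\varepsilon}(N\ln(eN/k))$, against a lower bound of $N/(8c)$. One policy is therefore nearly optimal in both respects. Part (b) also shows that its cost per unit of drift is optimal up to a factor $O_{c,\varepsilon}(\ln(NT))$.

## VII. Conclusions

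With exact coordinate readings and a bounded process, the best asymptotic factor relative to a rank-$k$ model is the same whether or not the model is known. It can be approached on arbitrary sequences, under a hard sensor budget, with a finite total cost for learning.

We have not optimized the constants or the running time, and both are large. Three questions remain open. The first is whether the factor $\ln(eN/k)$ can be removed. The second is whether (2) can be achieved by a sampler as cheap as a single Gibbs update. The third is how far the budget in Theorem 3 can be reduced.

## Appendix A: Proof of Theorem 1

We use the Golden–Thompson inequality: $\operatorname{tr}e^{A+C}\le\operatorname{tr}(e^Ae^C)$ for symmetric $A$ and $C$ [24, Section IX.3].

Put $a=\theta/10$, $\beta=a^3/(2n)$ and $J=\lceil2n\ln(2n)/a^4\rceil$. To each design associate

$$Y=W^{-1/2}(I-B)^\top(I-B)W^{-1/2}\succeq0 .$$

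We generate $J$ designs in turn, with matrices $Y_1,\ldots,Y_J$. At step $j$, let

$$D_j=\frac{\exp(\beta\sum_{i<j}Y_i)}{\operatorname{tr}\exp(\beta\sum_{i<j}Y_i)},\qquad M_j=W^{-1/2}\Big(D_j+\frac anI\Big)W^{-1/2}.$$

A call on $M_j$ returns a design with $\mathbb E\operatorname{tr}((D_j+aI/n)Y)\le1+a$. In particular, $\mathbb E\operatorname{tr}Y\le2n/a$.

Repeat the call until $\operatorname{tr}Y\le2n/a^2$, and keep that design. By Markov's inequality, each call succeeds with probability at least $1-a$. A deterministic routine always succeeds. Hence, given the earlier steps,

$$\mathbb E\operatorname{tr}(D_jY_j)\le\frac{1+a}{1-a},\qquad\mathbb E|S_j|\le\frac s{1-a}\le2s .$$

Since $\beta\|Y_j\|\le a$, we have $e^{\beta Y_j}\preceq I+(1+a)\beta Y_j$. By Golden–Thompson, step $j$ multiplies $\operatorname{tr}\exp(\beta\sum_iY_i)$ by at most $1+(1+a)\beta\operatorname{tr}(D_jY_j)$. Taking logarithms,

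$$\Big\|\sum_jY_j\Big\|\le\frac{\ln n}\beta+(1+a)\sum_j\operatorname{tr}(D_jY_j).$$

Select one of the $J$ designs uniformly at random. Its matrix satisfies

$$\|\mathbb EY\|\le\frac1J\,\mathbb E\Big\|\sum_jY_j\Big\|\le a+\frac{(1+a)^2}{1-a}\le1+5a\le1+\theta .$$

This says that $\mathbb E(I-B)^\top(I-B)\preceq(1+\theta)W$. ∎

## Appendix B: Proof of Lemma 1

We use $\|w\|\le2$, $p_i\ge1/(2N)$ and $K_{ii}\le2kp_i$. From (3),

$$1\le\frac Nm\le\frac Nm\Big(1+\frac km\Big)\le\gamma\Lambda .$$

Every large coordinate has $K_{ii}\le2kp_i<\gamma^2w_i^2$, so

$$\operatorname{tr}(K\Pi)\le\gamma^2\|w\|^2. \tag{7}$$

*1) Proof of (a).* Since $\bar w_i^2\le2kp_i/\gamma^2$,

$$\|\zeta_a\|^2\le\frac{2k}{\gamma^2m^2p_{i_a}}\le\frac{4kN}{\gamma^2m^2}\le4\Lambda .$$

By the stopping rule, $\|\xi\|\le3\sqrt\Lambda$. Hence $\|u\|,\|u'\|\le4\sqrt\Lambda$.

Also $\pi_i\ge1-\exp(-m/(2N))\ge m/(3N)$, so $\|\Delta\|\le3N/(\gamma m)\le3\Lambda$. Thus $\|G\|\le16\Lambda+3\Lambda$.

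*2) Moments of the stopped sum.* The $\zeta_a$ are i.i.d. with mean $\bar w/m$ and second moment $\operatorname{diag}(\bar w_i^2/(m^2p_i))$. Write

$$\xi=\frac\tau m\bar w+\nu,\qquad\nu=\sum_{a\le\tau}\Big(\zeta_a-\frac{\bar w}m\Big).$$

Since $\tau\le m$ is a stopping time, Wald's identities give

$$\mathbb E\nu=0,\qquad\mathbb E\nu\nu^\top=\mathbb E\tau\cdot\operatorname{Cov}(\zeta_1)\preceq\operatorname{diag}\Big(\frac{\bar w_i^2}{mp_i}\Big).$$

Consequently,

$$\mathbb E\|\nu\|^2\le\frac{2N}m\|w\|^2,\qquad\mathbb E\,\nu^\top K\nu\le\frac{2k}m\|w\|^2. \tag{8}$$

Both $\xi$ and $u-x=\xi-w$ differ from $\nu$ by a vector of norm at most $\|w\|$. By Minkowski's inequality and $(1+\sqrt2)^2<6$,

$$\mathbb E\|\xi\|^2\le\frac{6N}m\|w\|^2,\qquad\mathbb E\|u-x\|^2\le\frac{6N}m\|w\|^2. \tag{9}$$

Put $c=\mathbb E\tau/m$. If $\tau<m$, then $\|\xi\|^2\ge\Lambda$. Markov's inequality gives

$$1-c\le\mathbb P(\tau<m)\le6\gamma\|w\|^2. \tag{10}$$

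Let $g=\Pi w$ and $z=x-g=\hat x+\bar w$. Each coordinate of $z$ equals that of $x$ or that of $\hat x$, so $\|z\|\le\sqrt2$. The same bound holds on the segment from $\hat x$ to $z$. This segment contains $u-\nu$ and $y:=\mathbb Eu=\hat x+c\bar w$.

*3) Proof of (b).* The two batches are independent, so

$$\mathbb EG=yy^\top+\Pi/\gamma. \tag{11}$$

For any $0\preceq A\preceq I$, Cauchy–Schwarz gives $(Ax)_i^2\le A_{ii}\,x^\top Ax\le A_{ii}$. Since $g$ is supported on the large coordinates,

$$2|g^\top Ax|\le\gamma\|g\|^2+\operatorname{tr}(A\Pi)/\gamma .$$

With $A=P$, this gives

$$x^\top Px-z^\top Pz\le2g^\top Px\le\gamma\|w\|^2+\operatorname{tr}(P\Pi)/\gamma .$$

With $A=K$, using (7), $\|g\|^2\le4$ and $\gamma\le1/4$,

$$z^\top Kz-x^\top Kx\le2|g^\top Kx|+\|g\|^2\operatorname{tr}(K\Pi)\le3\gamma\|w\|^2 .$$

Finally, $\|P-K\|\le1$ and $z-y=(1-c)\bar w$. By (10),

$$z^\top(P-K)z-y^\top(P-K)y\le\|z-y\|\,\|z+y\|\le12\gamma\|w\|^2\cdot2\sqrt2\le34\gamma\|w\|^2 .$$

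Adding these three inequalities,

$$x^\top(P-K)x\le y^\top(P-K)y+\operatorname{tr}(P\Pi)/\gamma+38\gamma\|w\|^2 .$$

By (11), the first two terms on the right sum to $\mathbb E\operatorname{tr}((P-K)G)+\operatorname{tr}(K\Pi)/\gamma$. Applying (7) proves (b).

*4) Proof of (c).* Let $\ell=x^\top(I-K)x$. By (8) and (9),

$$\mathbb E\,u^\top Ku\le4+\frac{4k}m\|w\|^2\le16\Big(1+\frac km\Big),\qquad\mathbb E\,u^\top(I-K)u\le2\ell+\frac{12N}m\|w\|^2 .$$

Convexity of the squared Frobenius norm and independence of the batches give

$$\mathbb E\,Q_K\big(\tfrac12(uu'^\top+u'u^\top)\big)\le\mathbb E[u^\top Ku]\;\mathbb E[u^\top(I-K)u]\le192\gamma\Lambda(\ell+\|w\|^2).$$

Since $\Delta$ is diagonal and nonnegative, $Q_K(\Delta)\le\operatorname{tr}(K\Delta^2)\le3\Lambda\operatorname{tr}(K\Delta)$. By (7), its expectation is at most $3\gamma\Lambda\|w\|^2$. Now use $Q_K(Y+Y')\le2Q_K(Y)+2Q_K(Y')$. ∎

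## Appendix C: Proof of Lemma 2

For symmetric $H$ and for $0\preceq P\preceq I$, define

$$\Phi(H)=\ln\det(I+e^H),\qquad F(P)=\operatorname{tr}\big(P\ln P+(I-P)\ln(I-P)\big)\le0 .$$

These functions are convex conjugates. Hence

$$D(P,H):=F(P)+\Phi(H)-\operatorname{tr}(PH)\ge0,$$

and $\nabla\Phi(H)=(I+e^{-H})^{-1}$. In particular, $\nabla\Phi(H_t)=K_t$.

*1) A second-order bound.* Let $K=\nabla\Phi(H)$, and let $Y$ be symmetric with $\|Y\|\le1/2$. We claim that

$$\Phi(H+Y)\le\Phi(H)+\operatorname{tr}(KY)+Q_K(Y). \tag{12}$$

We have $\det(I+A)=\sum_j\operatorname{tr}\wedge^jA$. Also $\wedge^je^H=\exp(H^{(j)})$, where $H^{(j)}$ is symmetric and linear in $H$. Applying Golden–Thompson on each exterior power gives

$$\det(I+e^{H+Y})\le\det(I+e^He^Y).$$

So it suffices to bound $\phi(1)$, where

$$\phi(s)=\ln\det(I+e^He^{sY})=\operatorname{tr}H+\ln\det(e^{-H}+e^{sY}).$$

Put $Z=e^{sY}$ and $R=(e^{-H}+Z)^{-1}$. Then $\phi'(s)=\operatorname{tr}(RZY)$, so $\phi(0)=\Phi(H)$ and $\phi'(0)=\operatorname{tr}(KY)$. Since $Z$ commutes with $Y$, the Woodbury identity gives

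$$\phi''(s)=\operatorname{tr}\big(RY(Z-ZRZ)Y\big)=\operatorname{tr}\big(RY(Z^{-1}+e^H)^{-1}Y\big).$$

For $s\in[0,1]$, both $Z$ and $Z^{-1}$ are at least $e^{-s/2}I$. Therefore

$$R\preceq e^{s/2}K,\qquad(Z^{-1}+e^H)^{-1}\preceq e^{s/2}(I-K).$$

Thus $\phi''(s)\le e^sQ_K(Y)$. Taylor's formula and $\int_0^1(1-s)e^s\,ds=e-2<1$ prove (12).

*2) Normalization and clipping.* Let $\mathcal K_\delta$ be the set of symmetric matrices with trace $k$ and spectrum in the clipping interval. Put $\tilde H=H_t+\eta G_t$. We claim that

$$D(P,H_{t+1})\le D(P,\tilde H)\quad\text{for all }P\in\mathcal K_\delta. \tag{13}$$

By convexity of $\Phi$, and because $\operatorname{tr}(P-K_{t+1})=0$,

$$D(P,\tilde H)-D(P,H_{t+1})\ge\operatorname{tr}\big((H_{t+1}-\tilde H+\mu I)(P-K_{t+1})\big).$$

The first factor is diagonal in the basis $v_j$ of (5), and its $j$th entry is zero unless eigenvalue $j$ was clipped. If that eigenvalue was raised to the lower endpoint, the entry is positive and $v_j^\top(P-K_{t+1})v_j\ge0$. If it was lowered to the upper endpoint, both signs are reversed. So the trace is nonnegative, which proves (13).

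*3) Summation.* Let $\bar P_t=(1-\delta)P_t+\delta(k/N)I\in\mathcal K_\delta$. By Lemma 1(a), $\|\eta G_t\|<1/2$. So (12) and (13) give

$$\eta\operatorname{tr}\big((\bar P_t-K_t)G_t\big)\le D(\bar P_t,H_t)-D(\bar P_t,H_{t+1})+\eta^2Q_{K_t}(G_t).$$

The matrix $H_1$ is scalar and $\operatorname{tr}\bar P_1=\operatorname{tr}K_1$. Hence

$$D(\bar P_1,H_1)=F(\bar P_1)-F(K_1)\le-F(K_1)\le k\ln(eN/k).$$

All the $\bar P_t$ have the same spectrum, and hence the same value of $F$. If $\delta>0$, clipping ensures that $\|H_t\|\le\ln(N/\delta)$, so

$$D(\bar P_{t+1},H_{t+1})-D(\bar P_t,H_{t+1})\le\ln(N/\delta)\,\|P_{t+1}-P_t\|_* .$$

If $V=0$, this difference is zero for every $\delta$. Summing over $t$ and using $D\ge0$,

$$\sum_t\operatorname{tr}\big((\bar P_t-K_t)G_t\big)\le\frac1\eta\Big(k\ln\frac{eN}k+V\ln\frac N\delta\Big)+\eta\sum_tQ_{K_t}(G_t).$$

*4) Completing the proof.* Take expectations, applying Lemma 1 conditionally on the past and on $\hat x_t$. By part (c), the last term has expectation at most $10\gamma(\mathcal L_T+\mathcal E_T)$. By part (b), the left side has expectation at least

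$$\mathbb E\sum_tx_t^\top(\bar P_t-K_t)x_t-40\gamma\mathcal E_T\ \ge\ \mathcal L_T-\sum_t\|x_t-P_tx_t\|^2-\delta T-40\gamma\mathcal E_T .$$

Rearranging, with $1/\eta=40\Lambda$, proves the lemma. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

*1) The theorem.* Projection onto the unit ball cannot increase the distance to $x_t$. So (2), applied conditionally on the past, gives

$$\mathcal E_T\le\rho'\mathcal L_T,\qquad\rho'=(1+\varepsilon/4)\rho\ge1 .$$

With $\gamma=\varepsilon/(300\rho)$, it follows that

$$10\gamma\mathcal L_T+50\gamma\mathcal E_T\le60\gamma\rho'\mathcal L_T\le(\varepsilon/4)\mathcal L_T .$$

Move this term to the left side of Lemma 2. Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$,

$$\mathcal E_T\le(1+\varepsilon)\rho\Big[\sum_t\|x_t-P_tx_t\|^2+\delta T+40\Lambda\Big(k\ln\frac{eN}k+V\ln\frac N\delta\Big)\Big].$$

For (a), take $\delta=0$ and let every $P_t$ be the optimal projector. For (b), take $\delta=1/T$. In both cases, bound $1+\varepsilon$ by $2$ in the additive terms. ∎

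*2) The corollary.* Put $m=\lceil k/\varepsilon\rceil$ and $r=k-1+m$. If $r+2m\ge N$, activate all sensors. Otherwise run PL.

Then $\rho=1+k/m\le1+\varepsilon$ and $\gamma m\ge k/600$, so $\Lambda=O(N/k)$. The factor in Theorem 2 is at most $(1+\varepsilon)^2\le1+3\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

*3) Gaussian processes.* Run the policy of Corollary 1 on $x_t/R$, where $R^2=16\sigma^2\ln(2T)$. PL is well defined for all inputs, and its rescaled estimates have norm at most $R$.

We have $\mathbb E\exp(\|x_t\|^2/(4\sigma^2))\le\sqrt2$. So the event that $\|x_t\|>R$ for some $t\le T$ has probability $O(T^{-3})$. By Cauchy–Schwarz, this event contributes $O(R^2)$ to the total error.

Outside that event, the run coincides with the run on the sequence $x_t\mathbf 1\{\|x_t\|\le R\}$. The benchmark of this sequence has expectation at most $T\operatorname{tail}_k(M)$. Corollary 1 now gives the stated bound. ∎

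## Appendix E: Proof of Lemma 3 and Theorem 3

*1) The lemma.* Put $\omega=\operatorname{tail}_d(M)+\vartheta\operatorname{tr}M$ and $\alpha=\omega/(qd)$.

Scan the coordinates in order. Let $\Sigma_j$ be the conditional covariance of $\mathcal N(0,M)$ given the coordinates selected among the first $j$. Let $v_j=(\Sigma_{j-1})_{jj}>0$, and select coordinate $j$ with probability $v_j/(v_j+\alpha)$. These probabilities do not depend on any readings.

Let row $j$ of $B$ give the conditional mean of coordinate $j$, given the selected coordinates among the first $j$. This design is causal, and

$$\mathbb E\operatorname{tr}\big((I-B)M(I-B)^\top\big)=\sum_j\mathbb E\frac{\alpha v_j}{v_j+\alpha}=\alpha\,\mathbb E|S|. \tag{14}$$

Given the earlier choices, the expectation of $\Sigma_j$ is $\Psi_j(\Sigma_{j-1})$, where

$$\Psi_j(\Sigma)=\Sigma-\frac{\Sigma e_je_j^\top\Sigma}{\Sigma_{jj}+\alpha}=\min_{b}\Big[(I-be_j^\top)\Sigma(I-be_j^\top)^\top+\alpha bb^\top\Big].$$

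The minimum is over vectors $b$, and it is attained in the semidefinite order. Hence $\Psi_j$ is monotone and concave.

Define $\bar\Sigma_0=M$ and $\bar\Sigma_j=\Psi_j(\bar\Sigma_{j-1})$. By Jensen's inequality and induction, $\mathbb E\Sigma_j\preceq\bar\Sigma_j$. With $\bar v_j=(\bar\Sigma_{j-1})_{jj}$, the numbers $\bar v_j+\alpha$ are the successive pivots of $M+\alpha I$. Therefore

$$\mathbb E|S|\le\sum_j\frac{\bar v_j}{\bar v_j+\alpha}\le\sum_j\ln\Big(1+\frac{\bar v_j}\alpha\Big)=\ln\det\Big(I+\frac M\alpha\Big).$$

Use concavity of the logarithm on the $d$ largest eigenvalues, and $\ln(1+s)\le s$ on the others. This gives

$$\mathbb E|S|\le d\ln\Big(1+\frac{\operatorname{tr}M}{d\alpha}\Big)+\frac{\operatorname{tail}_d(M)}\alpha\le d\ln(1+q/\vartheta)+qd .$$

With $z=2/(\theta\vartheta)$, we have $1+q/\vartheta=1+z\ln z\le z^2$. So $\ln(1+q/\vartheta)\le\theta q$ and $\mathbb E|S|\le(1+\theta)qd$. By (14), the expected error is at most $(1+\theta)\omega$. ∎

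*2) The theorem.* Put $n=NL$ and $m=\lceil d/\varepsilon\rceil$. If $m\ge n$, activating every sensor meets the budget. So assume $m<n$.

Stack each block of $L$ vectors and divide by $\sqrt L$. This gives a sequence in the unit ball of $\mathbb R^n$. Apply (3)–(5) once per block, with $(n,d)$ in place of $(N,k)$, and with $\delta=0$ and $\gamma=\varepsilon/300$.

Let $\theta=\varepsilon/10$. By (1), Lemma 3 supplies the routine of Theorem 1 for $W=(1+\theta)(I-K+\vartheta I)$, where $K$ is the current model. Before each block, draw the resulting causal design and the probes. The expected number of readings in the block is at most $4qd+2m$, which is the stated budget.

In each slot, project that slot's estimate onto the unit ball of $\mathbb R^N$. This preserves causality and does not increase the error. It also keeps the rescaled block estimate in the unit ball.

Suppose first that $L$ divides $T$. Let $\mathcal E$ and $\mathcal L$ be the two totals for the rescaled blocks, and put $\mathcal L'=\mathcal L+\vartheta T/L$. Theorem 1 gives

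$$\mathcal E\le(1+\theta)^2\mathcal L'\le(1+\varepsilon/4)\mathcal L'.$$

For a system (6), each output block is the image of the block's initial state and inputs under one fixed linear map. This map has rank at most $d$. So the rank-$d$ benchmark of the rescaled blocks is at most $\mathrm{OPT}_{L,d}/L$.

Apply Lemma 2 and absorb the terms containing $\gamma$, as in Appendix D. We obtain

$$\mathcal E\le(1+\varepsilon)\frac{\mathrm{OPT}_{L,d}+\vartheta T}L+80\Lambda d\ln\frac{en}d .$$

Here $\gamma m\ge d/300$, so $\Lambda d=O(n)$. Since $\mathcal E_T=L\mathcal E$, the bound follows. If $L$ does not divide $T$, the last incomplete block adds at most $4L$. ∎

## Appendix F: Proof of Theorem 4

*1) A covariance for which every subset is poor.* Let $r=\lfloor ck\rfloor$ and $N=\lceil ak\rceil$, where $a$ is a large constant. Let $\lambda>0$ be a small constant. For $U\in\mathbb R^{N\times k}$, consider

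$$X=U\chi+g,\qquad\chi\sim\mathcal N\big(0,I_k/(\lambda k)\big),\quad g\sim\mathcal N(0,I_N),$$

with $\chi$ and $g$ independent. The mean squared distance from $X$ to the column space of $U$ is at most $N$.

For $|S|=r$, let $U_S$ consist of the rows in $S$. The posterior covariance of $\chi$ given $X_S$ is $R_S=(U_S^\top U_S+\lambda kI)^{-1}$. So the MMSE of $X$ is

$$f(S)=N-r+\operatorname{tr}\big((U^\top U-U_S^\top U_S)R_S\big)\ge N-r-k+\sigma_{\min}(U)^2\operatorname{tr}R_S. \tag{15}$$

Smaller sets can only have larger MMSE.

Now let $U$ have i.i.d. standard normal entries. By the Marchenko–Pastur theorem [25], the spectral distribution of $U_S^\top U_S/k$ converges to a law $\nu_c$. This law is supported on $[(\sqrt c-1)^2,(\sqrt c+1)^2]$ and satisfies $\int y^{-1}d\nu_c(y)=1/(c-1)$. Hence $\mathbb E\operatorname{tr}R_S\to\int(y+\lambda)^{-1}d\nu_c(y)$.

Fix a small $\kappa>0$. Choose $\lambda$ so small that $\mathbb E\operatorname{tr}R_S\ge1/(c-1)-\kappa$ for all large $k$.

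The gradient of $\operatorname{tr}R_S$ with respect to $U_S$ is $-2U_SR_S^2$. Its squared Frobenius norm is at most $4k/(\lambda k)^3$. A function of standard Gaussians with Lipschitz constant $\ell$ falls below its mean by $\kappa$ with probability at most $\exp(-\kappa^2/(2\ell^2))$ [26]. Thus

$$\mathbb P\Big(\operatorname{tr}R_S<\frac1{c-1}-2\kappa\Big)\le\exp(-\kappa^2\lambda^3k^2/8).$$

There are at most $2^N=2^{O(k)}$ subsets, so with probability tending to one this happens for none of them. Also, $\sigma_{\min}(U)\ge\sqrt N-2\sqrt k$ except with probability at most $e^{-k/2}$ [26].

For large $k$, fix a matrix $U$ with all these properties. By (15),

$$\frac1N\min_{|S|\le r}f(S)\ge1-\frac{c+1}a+\Big(1-\frac2{\sqrt a}\Big)^2\Big(\frac1{c-1}-2\kappa\Big).$$

For small $\kappa$ and large $a$, the right side exceeds $\alpha$.

*2) Proof of (a).* Let $X'=X\mathbf 1\{\|X\|\le R\}$. Any estimator $\psi$ of $X'$ may be assumed to have norm at most $R$. For $|S|\le r$,

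$$\mathbb E\|X'-\psi(X'_S)\|^2\ge f(S)-\mathbb E\big[(\|X\|+R)^2\,\mathbf 1\{\|X\|>R\}\big].$$

The last term tends to zero as $R\to\infty$. So, for large $R$, the left side is at least $\alpha'N$ for some $\alpha'>\alpha$, uniformly in $S$ and $\psi$.

Let the $x_t$ be i.i.d. copies of $X'/R$. The active set in slot $t$ and all earlier readings are independent of $x_t$. Hence every policy has expected total error at least $\alpha'NT/R^2$, while $\mathbb E\,\mathrm{OPT}_k\le NT/R^2$. For every $T$, some sequence therefore satisfies

$$\mathcal E_T-\alpha\,\mathrm{OPT}_k\ge(\alpha'-\alpha)NT/R^2 .$$

This proves (a).

*3) Proof of (b).* Draw $z_1,\ldots,z_J$ independently and uniformly from $\{\pm N^{-1/2}\}^N$. Present each vector for $\lfloor N/(2s)\rfloor\ge N/(4s)$ consecutive slots.

Throughout phase $j$, at least $N/2$ coordinates of $z_j$ are unread. Given the readings, their signs are still uniform. So the expected error in every slot is at least $1/2$, and the expected total is at least $JN/(8s)$. Fix a realization of the sequence for which $\mathcal E_T$ is at least this large.

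For the first $k$ phases, use one $k$-dimensional subspace containing $z_1,\ldots,z_k$. At each later phase $j$, keep a $(k-1)$-dimensional subspace of the current one that is orthogonal to $z_j$, and add $z_j$.

Each such change is a difference of two rank-one projectors, so it has nuclear norm at most $2$. Thus $P_tx_t=x_t$ for all $t$, and $V\le2(J-k)$. ∎
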